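# The critical Hölder exponent of the projection and contraction method in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine, apart from a borderline case, how regular an operator must be for the projection and contraction method to contract in an infinite-dimensional reflexive Banach space $E$, when the norm or Bregman function may be chosen freely. Let $p(E)$ and $s(E)$ be the optimal power types of convexity and smoothness among equivalent norms. The critical Hölder exponent is $p(E)/s(E)-1$. Above it, after renorming, a backtracking version of the method contracts for every solvable pseudomonotone variational inequality, and its Halpern version converges strongly if the operator is also weakly sequentially continuous. Below it, for every strictly convex, differentiable, supercoercive Bregman function that is bounded on bounded sets, there are a monotone problem and a feasible point from which all positive step sizes increase the Bregman distance to the unique solution. For Lipschitz operators the dividing line is $p(E)=2s(E)$.

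2020 *Mathematics Subject Classification.* 47J20, 47J25, 46B03, 46B20.

*Key words and phrases.* Projection and contraction method, variational inequality, Bregman distance, Hölder continuity, renorming.

## 1. INTRODUCTION

Throughout, $E$ is a real reflexive Banach space, $C\subset E$ is nonempty, closed and convex, and $A:E\to E^*$. The variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,z-x^*\rangle\ge0\quad\text{for all } z\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$. The operator $A$ is *pseudomonotone on $C$* if $\langle Ax,z-x\rangle\ge0$ implies $\langle Az,z-x\rangle\ge0$ for $x,z\in C$.

Korpelevich's extragradient method [8] solves (1.1) with two projections onto $C$ per step. The projection and contraction method (PCM) of He [5] and Solodov and Tseng [14] needs only one. To formulate it in $E$, call $f:E\to\mathbb R$ a *kernel* if it is strictly convex, Gâteaux differentiable and bounded on bounded sets, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. An example is $\frac1p\|\cdot\|^p$, $p>1$, for any equivalent smooth and strictly convex norm. The gradient of a kernel is a bijection of $E$ onto $E^*$, and its Bregman distance is

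$$\Delta(x,z)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$

A PCM step with parameters $\tau,\rho>0$ takes $y$ to $v$, where

$$\begin{cases}w=\operatorname*{argmin}_{z\in C}\{\tau\langle Ay,z\rangle+\Delta(y,z)\},\\ d=\nabla f(y)-\nabla f(w)-\tau(Ay-Aw),\\ \nabla f(v)=\nabla f(y)-\rho d.\end{cases}\tag{1.2}$$

The choice $\rho=1$ is Tseng's step [15]. The step *contracts* if $\Delta(v,x^*)<\Delta(y,x^*)$ for every solution $x^*$.

Shehu [13] analysed Tseng's method for Lipschitz operators in 2-uniformly convex spaces, and Jolaoso and Shehu [7] used strongly convex kernels. Dang and Lan [2] treated an extragradient method for Hölder operators, also with a strongly convex kernel. Such kernels exist only on spaces with an equivalent 2-uniformly convex norm (see [1]). Iusem and Nasri [6] reach more general spaces with a different scheme, which searches along a segment and projects more than once.

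Maluleka, Ugwunnadi, Aphane, Abass and Khan [9] asked whether the PCM can be used in Banach spaces, and studied it in $p$-uniformly convex, uniformly smooth spaces. They assume that $A$ is Hölder continuous with exponent $p-1$. They also require, in their condition (1.32), a positive lower bound on $\langle d,y-w\rangle$. For $p>2$ the first hypothesis forces $A$ to be constant, and the second is imposed rather than derived. This leads to the following question.

**Question.** Which Hölder exponent does the PCM really need in $E$, if we may choose the best norm, or even the best kernel?

A norm is *$p$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^p$, and *$s$-uniformly smooth* if its modulus of smoothness is at most $ct^s$. Let $p(E)$ be the infimum of such $p$, and $s(E)$ the supremum of such $s$, over all equivalent norms. By Pisier's theorem [10], $1<s(E)\le2\le p(E)<\infty$ for infinite-dimensional superreflexive $E$. If $E$ is not superreflexive, then $p(E)=\infty$ and $s(E)=1$. Put

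$$\nu(E)=\frac{p(E)}{s(E)}-1 .$$

**Theorem 1.1.** *Let $E$ be infinite-dimensional and reflexive, and let $0<\nu\le1$.*

(i) *If $\nu>\nu(E)$, there are an equivalent norm and $p\ge2$ such that $f=\frac1p\|\cdot\|^p$ has the following property. Let $A$ be $\nu$-Hölder on bounded sets and pseudomonotone on $C$, with $VI(C,A)\neq\emptyset$. Then at every $y\notin VI(C,A)$ a finite backtracking search finds a contracting step (1.2). If $A$ is also weakly sequentially continuous on $C$, Algorithm 1.3 below converges strongly to a solution.*

(ii) *If $\nu<\nu(E)$, then for every kernel $f$ there are a compact convex set $C$, a point $y\in C$ and a $\nu$-Hölder operator $A:E\to E^*$ with the following properties. The operator $A$ is monotone on $C$ and weak-to-norm sequentially continuous, $VI(C,A)$ is a single point $x^*$, and*

$$\langle d,y-w\rangle<0\quad\text{and}\quad\Delta(v,x^*)>\Delta(y,x^*)\qquad\text{for all }\tau,\rho>0 .$$

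Thus for Lipschitz operators the PCM can be made to contract if $p(E)<2s(E)$, and cannot if $p(E)>2s(E)$. For instance, it works in $L_{4/3}$ and in $L_3$, but with no kernel in $L_{4/3}\times L_3$. We do not decide the case $\nu=\nu(E)$.

Part (i) combines a direct estimate with the simultaneous renorming theorem of Fang, Hu, Bao and Liu [3]. Part (ii) is the main result. The index $p(E)$ forces a kernel to be flat somewhere, and $s(E)$ forces it to be sharply curved somewhere. To defeat every step size we need both effects at one point and at all small scales. We find such a point by evaluating a partial Legendre transform of $f$ at a random argument.

**Known results.** Closed subspaces of finite codimension have the same indices as $E$, and duality gives $1/p(E^*)+1/s(E)=1$. For continuous pseudomonotone $A$, the set $VI(C,A)$ is closed and convex by Minty's lemma. The letter $c$ denotes positive constants that may change from line to line.

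**Lemma 1.1** ([3, Main Theorem]). *Let $1<s\le2\le p<\infty$. A Banach space with an equivalent $p$-uniformly convex norm and an equivalent $s$-uniformly smooth norm has an equivalent norm with both properties.*

**Lemma 1.2** ([16, 17]). *Let $E$ be $p$-uniformly convex and $s$-uniformly smooth, $1<s\le2\le p$. Put $f=\frac1p\|\cdot\|^p$, $J=\nabla f$ and $q=p/(p-1)$. Then:*

(a) $\langle Jx-Jz,x-z\rangle\ge c\|x-z\|^p$ *for $x,z\in E$;*

(b) $\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q$ *for $\xi,\eta\in E^*$ and some constant $C_q$;*

(c) $\Delta(x,x+h)\le c\|h\|^s$ *for $x$ in a bounded set and $\|h\|\le1$.*

**Lemma 1.3** ([11]). *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup b_n\le0$ along every subsequence on which $\liminf(a_{n+1}-a_n)\ge0$. Then $a_n\to0$.*

For any kernel, the point $w$ in (1.2) is characterized by

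$$\langle\nabla f(w)-\nabla f(y)+\tau Ay,\,z-w\rangle\ge0\quad(z\in C).\tag{1.3}$$

If $A$ is pseudomonotone on $C$ and $x^*$ is a solution, then $\langle Aw,w-x^*\rangle\ge0$. Together with (1.3) this gives

$$\langle d,y-x^*\rangle\ge\langle d,y-w\rangle.\tag{1.4}$$

Expanding the definition of $\Delta$ gives

$$\Delta(v,x^*)=\Delta(y,x^*)-\rho\langle d,y-x^*\rangle+\Delta(v,y).\tag{1.5}$$

### Above the critical exponent

**Assumption 1.2.**

(C1) $E,f,J,q,C_q$ are as in Lemma 1.2, and $p/s-1<\nu\le1$.

(C2) $A$ is $\nu$-Hölder on bounded sets and pseudomonotone on $C$, and $VI(C,A)\ne\emptyset$.

(C3) $A$ is weakly sequentially continuous on $C$.

(C4) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Algorithm 1.3.** Choose $u,y_1\in E$.

*Step 1.* Let $\tau_n$ be the first of $1,\frac12,\frac14,\dots$ for which the vectors $w_n,d_n$, computed from $y_n$ by (1.2), satisfy

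$$\varphi_n:=\langle d_n,y_n-w_n\rangle\ge\tfrac12\langle Jy_n-Jw_n,y_n-w_n\rangle.\tag{1.6}$$

*Step 2.* Put $\rho_n=\big(\varphi_n/(C_q\|d_n\|^q)\big)^{p-1}$, or $\rho_n=0$ if $d_n=0$. Set $Jv_n=Jy_n-\rho_nd_n$.

*Step 3.* Set $Jy_{n+1}=\alpha_nJu+(1-\alpha_n)Jv_n$.

**Lemma 1.4.** *Assume (C1) and (C2).*

(a) *Let $(y_n)$ be any bounded sequence, and let $\tau_n'\to0$ be trial steps at $y_n$ that violate (1.6), with trial points $w_n'$. Then*

$$y_n-w_n'\to0,\qquad (Jy_n-Jw_n')/\tau_n'\to0.\tag{1.7}$$

(b) *Step 1 terminates, and every solution $x^*$ satisfies*

$$\Delta(v_n,x^*)\le\Delta(y_n,x^*)-\rho_n\varphi_n/p.\tag{1.8}$$

*Moreover $\rho_n\varphi_n>0$ unless $y_n$ is a solution.*

*Proof.* Let $y,w$ range over a bounded set, and put $\xi=Jw-Jy$ and $\beta=\langle\xi,w-y\rangle$. For $\|h\|\le1$, Lemma 1.2(c) gives

$$0\le\Delta(y,w+h)=\Delta(y,w)+\langle\xi,h\rangle+\Delta(w,w+h)\le\beta+\langle\xi,h\rangle+c_1\|h\|^s .$$

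We may assume $c_1\ge\|\xi\|$. Choose $h$ with $\langle\xi,h\rangle=-\|\xi\|\|h\|$ and $\|h\|^{s-1}=\|\xi\|/(2c_1)$. This gives $\beta\ge c\|\xi\|^{s/(s-1)}$. Taking a weighted geometric mean with Lemma 1.2(a), we obtain

$$\beta\ge c\,\|Jy-Jw\|\,\|y-w\|^{p/s}.\tag{1.9}$$

(a) The trial points are bounded, as one sees by comparing the minimum in (1.2) with the value at a fixed point of $C$. A rejected step satisfies

$$\beta<2\tau\langle Ay-Aw,y-w\rangle\le c\tau\|y-w\|^{1+\nu}.$$

By Lemma 1.2(a) and (1.9), it follows that $\|y-w\|^p\le c\tau$ and $\|Jy-Jw\|/\tau\le c\|y-w\|^{1+\nu-p/s}$. This proves (1.7).

(b) If all trial steps at $y$ were rejected, (1.7) and (1.3) would show that $y$ is a solution. But then $w=y$, and the first trial is accepted. So Step 1 terminates. By Lemma 1.2(b) and (1.4),

$$\Delta(v_n,x^*)\le\Delta(y_n,x^*)-\rho_n\varphi_n+\tfrac{C_q}{q}\|\rho_nd_n\|^q .$$

Since $C_q\|\rho_nd_n\|^q=\rho_n\varphi_n$, this is (1.8). If $y_n$ is not a solution, then $w_n\ne y_n$ by (1.3), so $\varphi_n>0$. ∎

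**Theorem 1.4.** *Under Assumption 1.2, the sequence $(y_n)$ converges in norm to the minimizer $x^*$ of $\Delta(u,\cdot)$ on $VI(C,A)$.*

*Proof.* We follow the usual Halpern argument, as in [9]. Put $a_n=\Delta(y_n,x^*)$. The function $\xi\mapsto\Delta(J^{-1}\xi,x^*)$ is convex, with gradient $J^{-1}\xi-x^*$. Hence (1.8) gives

$$a_{n+1}\le\alpha_n\Delta(u,x^*)+(1-\alpha_n)(a_n-\rho_n\varphi_n/p),$$

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\langle Ju-Jx^*,y_{n+1}-x^*\rangle .$$

By the first inequality $(y_n)$ is bounded, and therefore so are $(w_n)$ and $(d_n)$.

Consider a subsequence on which $\liminf(a_{n+1}-a_n)\ge0$. On it $\rho_n\varphi_n\to0$. For $d_n\ne0$,

$$\rho_n\varphi_n=C_q\|\rho_nd_n\|^q=C_q^{1-p}(\varphi_n/\|d_n\|)^p.$$

Thus $y_{n+1}-y_n\to0$ and $\varphi_n\to0$. By (1.6), also $y_n-w_n\to0$ and $Jy_n-Jw_n\to0$.

Let $y_n\rightharpoonup\bar x$ along a further subsequence. We may assume that $\tau_n$ is bounded away from zero or tends to zero. In the first case (1.7) holds with $\tau_n'=\tau_n$, and in the second with $\tau_n'=2\tau_n$. So $w_n'\rightharpoonup\bar x\in C$, and (1.3) gives

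$$\liminf\langle Aw_n',z-w_n'\rangle\ge0\quad(z\in C).$$

Suppose $\langle A\bar x,z-\bar x\rangle=-\gamma<0$ for some $z\in C$, and put $z_\theta=\bar x+\theta(z-\bar x)$ for $0<\theta<1$. By (C3), $\liminf\langle Aw_n',z_\theta-w_n'\rangle\ge(1-\theta)\gamma>0$. Pseudomonotonicity gives $\langle Az_\theta,z_\theta-w_n'\rangle\ge0$ for large $n$, hence $\langle Az_\theta,z-\bar x\rangle\ge0$. Letting $\theta\to0$ gives a contradiction.

So $\bar x$ is a solution, and $\langle Ju-Jx^*,\bar x-x^*\rangle\le0$. Lemma 1.3 now gives $a_n\to0$, and hence $y_n\to x^*$. ∎

*Proof of Theorem 1.1(i).* Choose $p>p(E)$ and $1<s<s(E)$ with $p/s<1+\nu$. Renorm by Lemma 1.1, and apply Lemma 1.4 and Theorem 1.4. ∎

### Below the critical exponent

Write $\delta_h^2\Phi(x)=\Phi(x+h)+\Phi(x-h)-2\Phi(x)$. The next lemma provides a random point and direction at which every convex function is flat on average. Its self-improvement argument is a variant of those of Pisier [10] and García-Lirola and Raja [4]. The passage from a function to a norm is as in [1].

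**Lemma 1.5.** *Let $Y$ be an infinite-dimensional Banach space, $0<r<p(Y)$ and $0<12\varepsilon<R\le1$. There is a random pair $(x,h)$ in a finite-dimensional subspace of $Y$, with $h$ finitely valued, $\|x\|\le R$ and $\|h\|=\varepsilon$, such that*

$$\mathbb E\,\delta^2_{\theta h}\Phi(x)\le\theta^2(12\varepsilon/R)^r\qquad(0<\theta\le1)$$

*for every convex $\Phi$ that is $1$-Lipschitz on the ball of radius $2$.*

*Proof.* By extension, it suffices to treat the set $\mathcal F$ of convex $1$-Lipschitz functions on $Y$ that vanish at $0$. This set is convex and compact for pointwise convergence. Put

$$\omega(t)=\max_{\Phi\in\mathcal F}\ \inf\{\delta_h^2\Phi(x):\|x\|\le1,\ \|h\|=t\}\le2t,$$

and let $\Phi_t$ attain the maximum.

**Claim 1.** $\omega(2\gamma t)\ge\frac12\omega(\gamma)\omega(t)$.

Let $L_z$ be a supporting affine function of $\Phi_\gamma$ at $z$. The function

$$\Psi(x)=\sup_{\|z\|\le1}\Big[L_z(x)+\omega(\gamma)\,\Phi_t\Big(\frac{x-z}{2\gamma}\Big)\Big]$$

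is convex and $2$-Lipschitz. Suppose $\|x\|\le1$ and $\|x-z\|\ge2\gamma$. The nonnegative convex function $\Phi_\gamma-L_z$ vanishes at $z$. It is therefore at least $\omega(\gamma)$ at the point of $[z,x]$ at distance $2\gamma$ from $z$, and at least $\omega(\gamma)\|x-z\|/(2\gamma)$ at $x$. So the term indexed by $z$ is at most $\Phi_\gamma(x)$, which is the term indexed by $x$.

Hence the supremum defining $\Psi(x)$ may be restricted to $\|x-z\|\le2\gamma$. It follows that $\delta_h^2\Psi(x)\ge\omega(\gamma)\omega(t)$ for $\|h\|=2\gamma t$, which proves the claim.

**Claim 2.** $\omega(t)\le2(2t)^r$ for $0<t<\frac12$.

By Claim 1, $\Omega(t)=\omega(t/2)/2$ is supermultiplicative. Suppose that $\Omega(t_0)>t_0^r$ for some $t_0\in(0,1)$, and put $\eta=t_0^r/\Omega(t_0)<1$. The even part $\Phi$ of $\sum_{n\ge1}\eta^n\Phi_{t_0^n/2}$ is convex and Lipschitz, say with constant $L$. It satisfies $\delta_h^2\Phi(x)\ge2c_0\|h\|^r$ for $\|x\|,\|h\|\le1$ and some $c_0>0$.

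The set $B=\{\Phi\le c_0\}$ lies in the unit ball and is the unit ball of an equivalent norm. If $x\pm h\in B$, then $\Phi(x)\le c_0-c_0\|h\|^r$, so $B$ contains the ball of radius $c_0\|h\|^r/L$ about $x$. The new norm is thus $r$-uniformly convex. This contradicts $r<p(Y)$ and proves the claim.

Now take $t=6\varepsilon/R$. The open sets $\{\Phi:\delta_h^2\Phi(x)<3(2t)^r\}$, for $\|x\|\le1$ and $\|h\|=t$, cover $\mathcal F$. Choose a finite subcover, with $n$ members. The corresponding image of $\mathcal F$ in $\mathbb R^n$ is compact and convex and misses $[3(2t)^r,\infty)^n$. Separation gives a finitely valued random pair $(x',h')$ with $\mathbb E\,\delta^2_{h'}\Phi(x')\le3(2t)^r$ for all $\Phi\in\mathcal F$.

Put $h=Rh'/6$ and $x=Rx'/2+\lambda h$, where $\lambda$ is independent and uniform on $[-1,1]$. Every convex $g:\mathbb R\to\mathbb R$ satisfies

$$\int_{-1}^1\delta_\theta^2g(\lambda)\,d\lambda\le\theta^2g''([-2,2])\le\theta^2\delta_3^2g(0).$$

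Therefore $\mathbb E\,\delta^2_{\theta h}\Phi(x)\le\frac12\theta^2\cdot\frac R2\cdot3(2t)^r\le\theta^2(12\varepsilon/R)^r$. ∎

From now on $E$ is infinite-dimensional, and

$$t_k=2^{-k^2},\qquad a>1/p(E),\qquad 0<b<1/s(E).$$

The indices $j,k$ start at some large integer, and we freely discard finitely many of them. The symbol $2^{O(j)}$ denotes a quantity bounded by $c^j$, and $2^{-O(j)}$ one bounded below by $c^{-j}$. Here $c$ is independent of the indices and of the parameters $\lambda,\tau$ below. For instance, $t_j/t_{j+1}=2^{O(j)}$.

**Lemma 1.6.** *There are a nonrandom closed subspace $Z\ne\{0\}$ of $E$ and two independent random families*

$$(X,h_k,h_k^*),\qquad(U,\psi_{ki},z_{ki}),\quad1\le i\le k^2+1,$$

*with $X,h_k\in E$, $z_{ki}\in Z$, $U,\psi_{ki}\in E^*$ and $h_k^*\in Z^\perp$, such that:*

(a) *$\|X\|,\|U\|\le1$, and the systems $(h_k,h_k^*)$ and $(z_{ki},\psi_{ki})$ are biorthogonal;*

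(b) *$\|h_k\|=t_k^a$, $\|h_k^*\|\le3t_k^{-a}$ and $\|z_{ki}\|\le3t_k^{b-1}$;*

(c) *for $0<\theta\le1$ and convex functions $\Phi$ on $E$ and $\Psi$ on $E^*$ that are $1$-Lipschitz on the balls of radius $3$,*

$$\mathbb E\,\delta^2_{\theta h_k}\Phi(X)\le\theta^24^{-k}t_k,\qquad\mathbb E\,\delta^2_{\psi_{ki}}\Psi(U)\le4^{-k}t_k .$$

*Proof.* For each $k$ in turn, make one step in $E$ and then $k^2+1$ steps in $E^*$, with independent randomness. Before a step, let $Y\subset E$ be the span of all possible values of the earlier $h$'s and $z$'s. Let $V\subset E^*$ be the span of all possible values of the earlier $h^*$'s and $\psi$'s. Both are finite-dimensional.

For a step in $E$, use Mazur's construction of basic sequences. It gives a closed subspace $E_0$ of finite codimension, annihilated by $V$, with $\|h\|\le3\operatorname{dist}(h,Y)$ for $h\in E_0$. Apply Lemma 1.5 in $E_0$ with $R=2^{-k}$, $\varepsilon=t_k^a$ and a fixed $r\in(1/a,p(E))$, obtaining $(x_k,h_k)$. For large $k$ we have $(12\cdot2^kt_k^a)^r\le4^{-k}t_k$. For each value of $h_k$, choose $h_k^*\in Y^\perp$ with $\langle h_k^*,h_k\rangle=1$ and $\|h_k^*\|\le3t_k^{-a}$.

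A step in $E^*$ is the same with the two spaces exchanged and $\varepsilon=t_k^{1-b}$. This is possible because $1-b>1/p(E^*)$. It yields $(u_{ki},\psi_{ki})$ and $z_{ki}$.

Every possible functional from one step annihilates every possible vector from any other step. Let $Z$ be the closed span of all possible $z_{ki}$, and put $X=\sum x_k$ and $U=\sum u_{ki}$. Conditioning on all summands but one gives (c). ∎

Given a kernel $f$ and a point $y$, write $D(h)=\Delta(y,y+h)$. Let $\mathcal Q$ be the set of sequences $\lambda=(\lambda_k)$ with $0\le\lambda_k\le1$.

**Definition 1.1.** An *$(a,b)$-system at $y$* is a biorthogonal system $(g_k,g_k^*)$ with $\sum\|g_k\|<\infty$ and $\|g_k^*\|\le2^{O(k)}t_k^{-a}$ such that, for all $j$ and all $\lambda\in\mathcal Q$,

$$D\Big(\sum_k\lambda_kg_k\Big)<D(g_j)\quad\Longrightarrow\quad\lambda_k\le2^{O(j)}(t_j/t_k)^b\ \text{ for all }k<j.\tag{1.10}$$

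In words, the Bregman ball through $y+g_j$ is long in the direction $g_j$ and, within the cube spanned by the system, thin in the earlier directions. Since $\lambda_k\le1$, it suffices to check (1.10) for large $j$.

**Lemma 1.7.** *Every kernel on $E$ has an $(a,b)$-system at some point.*

*Proof.* We use the objects of Lemma 1.6.

**Case 1: $b\le\frac12$.** Fix $e\in Z\setminus\{0\}$ and put $\Phi(x)=\int_0^2f(x+\sigma e)\,d\sigma$. By Lemma 1.6(c) and Fatou's lemma, we can fix an outcome with

$$\sum_kt_k^{-1}\Big(\delta^2_{h_k}\Phi(X)+\liminf_{n\to\infty}n^2\delta^2_{h_k/n}\Phi(X)\Big)<\infty .$$

Take a weak-star limit of the measures $n^2\delta^2_{h_k/n}f(X+\sigma e)\,d\sigma$ on $[0,2]$ along a sequence realizing the lower limit. Add to it $\delta^2_{h_k}f(X+\sigma e)\,d\sigma$, and call the sum $m_k$. Then $m=\sum t_k^{-1}m_k$ is a finite measure.

The functions

$$\beta(\sigma)=\langle\nabla f(X+\sigma e),e\rangle,\qquad\beta_k(\sigma)=\langle\nabla f(X+\sigma e),h_k\rangle$$

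are continuous, and $\beta$ is strictly increasing. Let $\gamma\in\mathbb R$, and let $\chi\ge0$ be smooth with compact support in $(0,2)$. Multiply $n^2\delta^2_{(h_k+\gamma e)/n}f(X+\sigma e)\ge0$ by $\chi(\sigma)$ and integrate. Moving the shifts $\pm\gamma/n$ onto $\chi$ and passing to the limit gives

$$\int\chi\,dm_k-2\gamma\int\chi'\beta_k-\gamma^2\int\chi'\beta\ge0 .$$

Let $\chi$ decrease to the indicator of $[\sigma,\sigma']\subset(0,2)$, and take the discriminant in $\gamma$:

$$|\beta_k(\sigma')-\beta_k(\sigma)|^2\le m_k([\sigma,\sigma'])\,\big(\beta(\sigma')-\beta(\sigma)\big).\tag{1.11}$$

The monotone function $m([0,\beta^{-1}(\cdot)])$ is differentiable almost everywhere. Hence there are $\sigma_0\in(0,1)$ and $K>0$ with

$$m([\sigma_0,\sigma_0+r])\le K^2\big(\beta(\sigma_0+r)-\beta(\sigma_0)\big)\qquad(0<r\le1).$$

Put $y=X+\sigma_0e$, $G(r)=D(re)$ and $r_k=Kt_k^{1/2}$. We may assume $5\sum r_k\le1$. By the last inequality and (1.11), for $0<r\le1$,

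$$|\langle\nabla D(re),h_k\rangle|\le r_kG'(r),\qquad\int_0^r\delta^2_{h_k}D(\sigma e)\,d\sigma\le r_k^2G'(r).\tag{1.12}$$

Choose $\sigma_k\in[2r_k,3r_k]$ with $\delta^2_{h_k}D(\sigma_ke)\le r_kG'(3r_k)$, and set $g_k=h_k+\sigma_ke$ and $g_k^*=h_k^*$. By convexity,

$$\begin{aligned}D(g_k)&\le G(\sigma_k)+\langle\nabla D(\sigma_ke),h_k\rangle+\delta^2_{h_k}D(\sigma_ke)\\&\le G(3r_k)+2r_kG'(3r_k)\le G(5r_k).\end{aligned}$$

For $h=\sum\lambda_kg_k$ and $r=\sum\lambda_kr_k$, (1.12) gives $\langle\nabla D(re),h-re\rangle\ge0$. Hence $D(h)\ge G(r)$. So $D(h)<D(g_j)$ implies $\lambda_kr_k\le r\le5r_j$, which proves (1.10).

**Case 2: $b>\frac12$.**

*Step 1. The point $y$.* The function

$$F(x,\xi)=\min_{z\in Z}\{f(x+z)-\langle\xi,z\rangle\}$$

is convex in $x$, concave in $\xi$ and bounded on bounded sets. It is therefore Lipschitz on bounded sets. Put $\theta_{kj}=(t_j/t_k)^{1/2}$ for $k\le j$. By independence and Lemma 1.6(c), the series

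$$\sum_{k\le j}2^{-j}t_j^{-1}\,\delta^2_{\theta_{kj}h_k}F(\cdot,U)(X)+\sum_{j,i}2^jt_j^{-1}\,\big|\delta^2_{\psi_{ji}}F(X,\cdot)(U)\big|$$

has finite expectation. Fix an outcome for which it converges.

Let $z_0$ attain the minimum defining $F(X,U)$, and put $y=X+z_0$. Then $\nabla f(y)=U$ on $Z$, and therefore

$$\begin{aligned}F(X+h,U)&=F(X,U)+\langle\nabla f(y),h\rangle+\min_{z\in Z}D(h+z),\\ F(X,U+\psi)&=F(X,U)-\langle\psi,z_0\rangle-\max_{z\in Z}\{\langle\psi,z\rangle-D(z)\}.\end{aligned}$$

The minimum and the maximum here are nonnegative. So there are vectors $h_{kj}^\pm\in\pm h_k+Z$ with

$$D(\theta_{kj}h_{kj}^\pm)\le c\,2^jt_j\qquad(k\le j),\tag{1.13}$$

and we also have

$$|\langle\psi_{ji},z\rangle|\le D(z)+c\,2^{-j}t_j\qquad(z\in Z).\tag{1.14}$$

*Step 2. The levels.* For $T>0$, put

$$S(T)=\{h:D(h)\le T\},\qquad K(T)=(S(T)\cap Z)-(S(T)\cap Z).$$

These are bounded convex neighbourhoods of $0$ in $E$ and $Z$, respectively, and $S(\mu T)\subset\mu S(T)$ for $\mu\ge1$.

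Call $T$ *$j$-wide* if $K(T)$ contains the ball of radius $t_j^b$ of some subspace of $Z$ of codimension at most $j^2$. This property holds for large $T$, and it persists when $T$ or $j$ increases.

Any such subspace contains a vector $\sum_ic_iz_{ji}$ with $\max_i|c_i|=t_j/(3j^2+3)$. This vector has norm at most $t_j^b$. If $T$ is $j$-wide, (1.14) therefore gives

$$\frac{t_j}{3j^2+3}\le2T+2c\,2^{-j}t_j .$$

Hence $T\ge2^{-j}t_j$ for large $j$.

Let $T_j$ be twice the infimum of the $j$-wide numbers. Then $(T_j)$ is nonincreasing, $T_j\ge2^{-j}t_j$, and $T_j$ is $j$-wide, with a subspace $W_j$, say. Let $|\cdot|_j$ be the Minkowski functional of $S(T_j)$, which need not be symmetric. Let $\|\cdot\|_j$ be that of $K(T_j)$, which is an equivalent norm on $Z$. By (1.13),

$$|h_{kj}^\pm|_j\le2^{O(j)}(t_k/t_j)^{1/2}\qquad(k\le j).\tag{1.15}$$

The number $T_j/4$ is not $j$-wide, and $K(T_j)\subset4K(T_j/4)$. Thus every subspace of $Z$ of codimension at most $j^2$ contains a vector $z$ with $\|z\|_j=1$ and $\|z\|\le4t_j^b$.

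*Step 3. The vectors $g_k$.* Fix $k<j$. Since $k^2+j-1\le j^2$, we can choose successively $w_1,\dots,w_j\in W_k$ and $\phi_1,\dots,\phi_j\in Z^*$ with

$$\|w_i\|\le4t_j^b,\quad\phi_i(w_i)=\|w_i\|_j=1,\quad|\phi_i|\le\|\cdot\|_j,\quad\phi_l(w_i)=0\ \ (l<i).$$

If $\phi=\sum c_i\phi_i$, then $|c_i|\le|\phi(w_i)|+\sum_{l>i}|c_l|$. Hence

$$\sum_i|c_i|\le2^j\max_i|\phi(w_i)|.\tag{1.16}$$

By the choice of $W_k$, we can write

$$\tfrac14(t_k/t_j)^b\,w_i=w_{kji}^+-w_{kji}^-,\qquad w^\pm_{kji}\in S(T_k)\cap Z.$$

Take independent variables $\vartheta_{kji}$, uniform on $[0,1]$, and put

$$\zeta_k=\sum_{j>k}\sum_{i\le j}4^{-j}\big(\vartheta_{kji}w_{kji}^++(1-\vartheta_{kji})w_{kji}^-\big)\in S(T_k)\cap Z .$$

By (1.15), there is $N>0$ such that $\varepsilon_k=2^{-Nk}$ satisfies $\varepsilon_k(1+|h_{kk}^\pm|_k)\le2^{-k}$. Define

$$g_k=\varepsilon_k(h_{kk}^++\zeta_k),\qquad g_k^*=h_k^*/\varepsilon_k,\qquad e_{kj}=g_k+\varepsilon_kh_{kj}^-\in Z\quad(k\le j).$$

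The system $(g_k,g_k^*)$ is biorthogonal, and $\|g_k^*\|\le2^{O(k)}t_k^{-a}$. Also $|g_k|_k\le2^{-k}$, so $\sum\|g_k\|<\infty$.

We now use a distance-to-span argument familiar from smoothed analysis [12]. Fix $k<j$ and condition on all the variables except $\vartheta_{kj1},\dots,\vartheta_{kjj}$. The span $H$ of the vectors $e_{lj}$ with $l<j$ and $l\ne k$ is then fixed, and has dimension less than $j$. So some $\phi=\sum c_i\phi_i$ with $\sum|c_i|=1$ vanishes on $H$.

By (1.16), one of the free variables enters $\phi(e_{kj})$ with a coefficient of modulus at least $\frac14\varepsilon_k8^{-j}(t_k/t_j)^b$. Thus the $\|\cdot\|_j$-distance from $e_{kj}$ to $H$ is less than $\varepsilon_k32^{-j}(t_k/t_j)^b$ with probability at most $8\cdot4^{-j}$. These probabilities are summable over all pairs $k<j$. By the Borel–Cantelli lemma, we can fix an outcome such that, for large $j$ and all $\lambda\in\mathcal Q$,

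$$\Big\|\sum_{k<j}\lambda_ke_{kj}\Big\|_j\ge2^{-O(j)}\Lambda,\qquad\text{where }\ \Lambda=\max_{k<j}\lambda_k(t_k/t_j)^b.\tag{1.17}$$

*Step 4. Verification of (1.10).* Let $h=\sum\lambda_kg_k$ satisfy $D(h)<D(g_j)$. Then $|h|_j\le1$. Put

$$z=\sum_{k<j}\lambda_ke_{kj},\qquad z'=\sum_{k\ge j}\lambda_ke_{kk}.$$

Both vectors lie in $Z$. Since $|\cdot|_j\le|\cdot|_k$ for $k\ge j$, we have $|z'|_j\le2$. Moreover,

$$z+z'=h+\sum_{k<j}\lambda_k\varepsilon_kh_{kj}^-+\sum_{k\ge j}\lambda_k\varepsilon_kh_{kk}^- .$$

As $\lambda_k\le1$ and $2b>1$, we have $\lambda_k(t_k/t_j)^{1/2}\le\Lambda^{1/(2b)}$ for $k<j$. So (1.15) gives

$$\|z\|_j\le\max\{|z+z'|_j,|z'|_j\}\le2+2^{O(j)}\Lambda^{1/(2b)}.$$

Together with (1.17), this yields $\Lambda\le2^{O(j)}(1+\Lambda^{1/(2b)})$. Since $1/(2b)<1$, it follows that $\Lambda\le2^{O(j)}$. This is (1.10). ∎

The next lemma shows that a convex term dominates a linear one along an entire projection arc.

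**Lemma 1.8.** *Let $(g_k,g_k^*)$ be an $(a,b)$-system, $0<\kappa<b$ and $0<\nu\le1$. Put*

$$\ell(\lambda)=\sum_kt_k^\kappa\lambda_k,\qquad P(\lambda)=\sum_kM^kt_k^\kappa\lambda_k^{1+\nu}.$$

*There is $M\ge1$ such that, for every $\tau>0$, every maximizer $\lambda\in\mathcal Q$ of $\tau\ell(\lambda)-D(\sum\lambda_kg_k)$ satisfies $P(\lambda)>\ell(\lambda)$.*

*Proof.* Since $D(\theta g_k)=o(\theta)$ as $\theta\to0$, the maximum is positive. So $h=\sum\lambda_kg_k\ne0$ and $D(h)>0$. Let $j$ be the first index with $D(g_j)\le D(h)$. Maximality gives $\ell(\lambda)\ge t_j^\kappa$.

Let $m\ge2$. For $k\le j-m$, apply (1.10) with $j-1$ in place of $j$:

$$t_k^\kappa\lambda_k\le2^{O(j)}(t_j/t_k)^{b-\kappa}t_j^\kappa\le2^{O(j)}2^{-m(b-\kappa)j}t_j^\kappa .$$

Fix $m$, independently of $\tau$, so large that these terms sum to at most $\frac12t_j^\kappa$. The remaining terms then sum to at least $\frac12\ell(\lambda)$. Hence some $k>j-m$ has $t_k^\kappa\lambda_k\ge2^{-k-1}\ell(\lambda)$. For this $k$,

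$$\lambda_k\ge2^{-k-1}(t_{k+m}/t_k)^\kappa\ge2^{-O(k)}.$$

Therefore $P(\lambda)\ge M^k\lambda_k^\nu\,t_k^\kappa\lambda_k\ge M^k2^{-O(k)}\ell(\lambda)$. This exceeds $\ell(\lambda)$ if $M$ is large. ∎

*Proof of Theorem 1.1(ii).* Since $1+\nu<p(E)/s(E)$, we can choose $a>1/p(E)$, $b<1/s(E)$ and $\kappa$ with $(1+\nu)a<\kappa<b$.

*The set $C$.* Write $E=Y\oplus\mathbb Re_0$, where $Y$ is a closed hyperplane. The function $\bar f(x)=\min_{\sigma\in\mathbb R}f(x+\sigma e_0)$ is a kernel on $Y$. In particular it is differentiable, because it is convex and is touched from above at each point by a translate of $f$.

Lemma 1.7 gives an $(a,b)$-system $(g_k,g_k^*)$ for $\bar f$ at some $\bar y\in Y$. Let $D$ be the associated function on $Y$, and let $y$ minimize $f$ on $\bar y+\mathbb Re_0$. Then $\langle\nabla f(y),e_0\rangle=0$ and

$$D(h)=\min_{\sigma\in\mathbb R}\Delta(y,y+h+\sigma e_0)\qquad(h\in Y).\tag{1.18}$$

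For $h=\sum\lambda_kg_k$ with $\lambda\in\mathcal Q$, the minimizers $\sigma$ form a bounded set. Rescale $e_0$ so that they lie in $(-1,1)$. Define the compact convex set

$$C=\Big\{y+\sum_k\lambda_kg_k+\sigma e_0:\ \lambda\in\mathcal Q,\ |\sigma|\le1\Big\}.$$

*The operator $A$.* Extend $g_k^*$ to $E$ by $\langle g_k^*,e_0\rangle=0$. Let $e_0^*$ vanish on $Y$, with $\langle e_0^*,e_0\rangle=1$. For $x\in E$, let $\lambda_k$ be the point of $[0,1]$ nearest to $\langle g_k^*,x-y\rangle$, and let $\sigma$ be the point of $[-1,1]$ nearest to $\langle e_0^*,x-y\rangle$. With $\ell,P,M$ from Lemma 1.8, put

$$Ax=\sum_kt_k^\kappa\big[(2+\sigma)(1+\nu)M^k\lambda_k^\nu-(1+\sigma)\big]g_k^*-\big(P(\lambda)-\ell(\lambda)\big)e_0^* .$$

As functions of $x$, both $\lambda_k$ and $\lambda_k^\nu$ are $\nu$-Hölder with constant $\|g_k^*\|^\nu$, and $\sigma$ is bounded and $\nu$-Hölder. Since $\kappa>(1+\nu)a$,

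$$\sum_kM^kt_k^\kappa(1+\|g_k^*\|)^{1+\nu}<\infty .$$

So $A$ is $\nu$-Hölder on $E$. The series converge uniformly, so $A$ is weak-to-norm sequentially continuous.

On $C$, the operator $A$ is the saddle gradient of

$$\mathcal L(\lambda,\sigma)=(2+\sigma)P(\lambda)-(1+\sigma)\ell(\lambda),$$

which is convex in $\lambda$ and affine in $\sigma$. Thus $\langle Ax,x'-x\rangle\le\mathcal L(\lambda',\sigma)-\mathcal L(\lambda,\sigma')$ for $x,x'\in C$. Adding the same inequality with $x$ and $x'$ exchanged shows that $A$ is monotone on $C$.

*The solution.* The point $x^*=y-e_0$ satisfies $Ax^*=0$, so it is a solution. For $x\in C$,

$$\langle Ax,x-x^*\rangle=\big(1+\nu(2+\sigma)\big)P(\lambda).$$

So any solution $x$ has $\lambda=0$. Testing with $x+g_k$ then gives $-(1+\sigma)t_k^\kappa\ge0$, that is, $\sigma=-1$. Hence $VI(C,A)=\{x^*\}$.

*The step from $y$.* Let $\tau>0$. Since $Ay=-\sum t_k^\kappa g_k^*$, the point $w=y+\sum\lambda_kg_k+\sigma e_0$ in (1.2) minimizes $\Delta(y,w)-\tau\ell(\lambda)$ on $C$. By our scaling, $\sigma$ is the unconstrained minimizer in (1.18). Hence $\langle\nabla f(w),e_0\rangle=0$, and $\lambda$ is a maximizer of the kind considered in Lemma 1.8. Therefore

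$$\langle d,y-x^*\rangle=\langle d,e_0\rangle=\tau\langle Aw,e_0\rangle=-\tau\big(P(\lambda)-\ell(\lambda)\big)<0 .$$

Now (1.4) gives $\langle d,y-w\rangle<0$, and (1.5) gives $\Delta(v,x^*)>\Delta(y,x^*)$ for every $\rho>0$. ∎

## 2. ILLUSTRATION

Below, $L_r=L_r[0,1]$ with $1<r<\infty$. These examples use the classical values of the two indices. They do not need Lemma 1.1, since standard norms attain both power types.

**Example 2.1.** For $E=L_r$ or $\ell_r$ we have $p(E)=\max\{r,2\}$ and $s(E)=\min\{r,2\}$. Hence

$$\nu(E)=\max\{r/2,\,2/r\}-1 .$$

For $2<r<4$, the PCM handles every Hölder exponent in $(r/2-1,1]$, and no kernel handles any exponent below $r/2-1$. For $r>4$, no kernel handles all Lipschitz monotone problems.

**Example 2.2.** For $E=L_r\times L_t$, and for the Bochner space $E=L_r(L_t)$,

$$\nu(E)=\frac{\max\{r,t,2\}}{\min\{r,t,2\}}-1 .$$

Thus $\nu(L_{4/3})=\nu(L_3)=\frac12$, whereas $\nu(L_{4/3}\times L_3)=\frac54$. The PCM handles Lipschitz problems in each factor. In the product it fails for every kernel, including kernels that couple the two variables. This limits product-space reformulations of problems posed in two different spaces.

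**Example 2.3.** For the primal-dual space $E=L_r\times L_r^*$ with $r\ge2$, we get $\nu(E)=r-2$. The PCM handles Lipschitz problems there when $r<3$, and no kernel makes it do so when $r>3$.

## 3. CONCLUSIONS

In an infinite-dimensional reflexive space, the regularity that the projection and contraction method needs is governed by the isomorphic invariant $p(E)/s(E)$. Above the exponent $p(E)/s(E)-1$, a suitable norm and a line search produce the positivity of $\langle d,y-w\rangle$, so it need not be assumed. Below that exponent, every kernel has a monotone problem and a feasible point at which positivity and contraction fail for all step sizes.

The negative result concerns the contraction property of (1.2). It does not assert that every sequence of such steps diverges, and it does not apply to different schemes such as that of [6]. The borderline case $\nu=p(E)/s(E)-1$ is not settled here.
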